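# Policy Iteration on Individual Delays with Stability and Heavy-Traffic Guarantees for Acyclic Single-Origin-Single-Destination FIFO Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study routers that learn how long a job will take on each path and choose the path that looks fastest. The setting is any acyclic single-origin-single-destination network with Poisson arrivals and exponential first-in-first-out (FIFO) servers. At any load below the min-cut capacity, we bound the backlog of every policy linearly in its mean regret, where a job's regret may be evaluated under any belief about how later jobs are routed. Hence one exact step of policy iteration on individual delays maximizes throughput, even from an unstable initial policy. After two exact steps, the mean delay is within a load-independent factor of the optimum, and if the minimum cut is unique, the ratio tends to one in heavy traffic. The constant-factor guarantee tolerates evaluation errors up to a small, load-independent fraction of the backlog. After a single step no such tolerance exists, even on the bridge network. All constants depend on the network and its service rates.

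## 1 Introduction

A dynamic router assigns paths to jobs according to the congestion it observes. It should keep the queues bounded whenever demand is below capacity, and it should keep the mean system time close to the smallest possible. A popular way to learn a router, going back to Q-routing [1], is to record how long jobs stay in the network, fit a predictor to these records, and route greedily by the predictions. It is not clear that this meets either goal. The predictor is trained under one policy and used under another. It also ignores the delay that a job imposes on others, so the usual policy improvement theorem does not apply.

Wu, Shu, Zhang and Jin [2] run such an iteration on the five-server bridge network. For stability, they confine the predictor to a two-parameter piecewise-linear family, add priority scheduling, and constrain the parameters according to the rates. They observe near-optimal delay numerically and leave general acyclic networks open. Their scheme raises a question about the iteration itself: if the form of the predictor is unconstrained, is learning from individual delays stable, and is it nearly optimal? We answer this for acyclic networks of FIFO servers.

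Known throughput-optimal routers are designed around a Lyapunov function [3, 4, 5]. Guarantees for policy iteration and reinforcement learning typically assume that a stabilizing policy is already available [6, 7]. Individually optimal routing in stochastic networks can suffer from Braess's paradox [8] and, under some scheduling rules, from instability [9]. For queues competing for parallel servers, no-regret learning gives stability when there is a factor of two in spare capacity [10], with regret measured against a fixed server. Our heavy-traffic benchmark is the pooling of a minimum cut, studied through Brownian models by Kelly and Laws [11].

The closest work concerns deterministic Nash flows over time [12, 13]. Cominetti, Correa and Olver [14] proved that they reach a steady state when the inflow is at most the min-cut capacity. Olver, Sering and Vargas Koch [15] proved that approximate and packet equilibria converge to them. These results assume that users correctly anticipate each other. An iterate of policy iteration responds to a policy that is no longer in use. Moreover, these results do not bound the long-run queues created by random arrivals and services.

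Our starting point is that, with a single origin and FIFO service, the earliest time at which a job can reach a node does not depend on later jobs. We deduce that best responses to arbitrary beliefs form a Nash flow on the fluid scale. We then turn this fact into bounds for the stochastic network. For acyclic networks with Poisson arrivals and exponential FIFO servers, our contributions are:

1. A bound on the backlog of every policy in terms of its regret, at any load below capacity (Theorem 1). It shows that the first exact iterate maximizes throughput. It also bounds the backlog of a router with a small exploration rate in terms of its prediction error (Corollary 1).
2. A load-independent approximation factor from the second iterate on, and heavy-traffic optimality of these iterates when evaluation is exact and the minimum cut is unique (Theorem 2).
3. An example showing that a load-independent error tolerance requires two steps (Proposition 1), and an explicit policy that meets this tolerance using rate estimates of fixed accuracy (Proposition 2).

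Section 2 sets up the model. Section 3 proves the stability guarantee, and Section 4 analyzes the delay of the iterates. Section 5 concludes.

## 2 Modeling and formulation

Let $G=(V,E)$ be a finite acyclic directed multigraph with origin $o$ and destination $z\ne o$. Let $\mathcal P$ be the set of $o$–$z$ paths, and assume that every node and edge lies on one. Each edge $e=(u,v)$ is a FIFO server with rate $\mu_e>0$ and an infinite buffer.

The system is driven by independent Poisson *clocks*. A job arrives at each tick of $N_0$, which has rate $\lambda$. It is assigned a path and keeps it. At each tick of $N_e$, which has rate $\mu_e$, the first job at $e$, if any, moves on. The *state* $x$ lists the jobs in each queue, in order and with their paths. We write $x_e$ for the number of jobs at $e$ and $|x|=\sum_ex_e$.

For $U\subseteq V\setminus\{o\}$, let $\partial U$ be the set of edges entering $U$, and let $\mu(U)=\sum_{e\in\partial U}\mu_e$. We call $U$ a *cut* if $z\in U$. Let $\mu^*$ be the minimum capacity of a cut, $\mathcal M$ the set of minimum cuts, and $\rho=\lambda/\mu^*$. The stochastic system always has $\rho<1$. The minimum cut is *unique* if $\partial U$ is the same for all $U\in\mathcal M$.

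A *policy* chooses paths using the past and possibly its own randomization. Its cost is
$$
J(\pi)=\sup_{x(0)}\ \limsup_{t\to\infty}\frac1t\int_0^t\mathsf E|x(s)|\,ds,
$$
and it is *stable* if $J(\pi)<\infty$. In steady state, $J/\lambda$ is the mean system time. The $k$th job arrives at time $t_k$, finds state $x[k]$, takes path $p[k]$, and has system time $W[k]$.

Let $Q^\pi(x,p)$ be the expected system time of a job that finds state $x$ and takes path $p$, when all later jobs are routed by $\pi$. Define the *regrets*
$$
R^\pi(x,p)=Q^\pi(x,p)-\min_{q\in\mathcal P}Q^\pi(x,q),\qquad R(x,p)=\inf_\pi R^\pi(x,p).
$$
Thus $R$ is small as soon as some belief about later routing, true or false, justifies the decision.

**Definition 1 (Order).** Fix a *tolerance* $(\delta,b)$ with $\delta,b\ge0$. A decision $(x,p)$ is *greedy for* $\pi$ if $R^\pi(x,p)\le\delta|x|+b$. It has *order one* if it is greedy for some policy, and *order two* if it is greedy for some policy of order one. A policy has a given order if all its decisions do.

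Order two implies order one, and both properties persist when the tolerance is increased. *Policy iteration on individual delays* starts from any policy $\pi_0$ and sets
$$
\pi_{i+1}(x)\in\arg\min_p\hat Q_i(x,p),\qquad |\hat Q_i(x,p)-Q^{\pi_i}(x,p)|\le\tfrac12(\delta|x|+b).\tag{1}
$$
Then $\pi_1$ has order one, and $\pi_2,\pi_3,\dots$ have order two. The iteration is *exact* if $\delta=b=0$.

Below, $C$ and $c$ denote positive constants that may change from line to line. They never depend on $\lambda$, the policy or the initial state.

**Lemma 1.** *The following hold under every policy.*

*(a) A job that finds state $x$ has system time $W$ with $\mathsf EW^2\le C(1+|x|)^2$.*

*(b) $J(\pi)\ge\rho/(1-\rho)$, and $\limsup_t\mathsf P(|x(t)|<r)\le r(1-\rho)$ for integers $r\ge1$. This remains true if jobs may be rerouted, reordered or held.*

*Proof.* (a) When the job enters $e$, let $L$ be $|x|+1$ plus the number of jobs that have arrived after it so far. It leaves within $L$ ticks of $N_e$. Given the past, this time and the number of arrivals during it have second moments at most $CL^2$. Iterate along the path.

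(b) Fix $U\in\mathcal M$. The number of jobs not yet served by any edge of $\partial U$ dominates the initially empty M/M/1 queue driven by $N_0$ and $\sum_{e\in\partial U}N_e$. ∎

## 3 Stability guarantee for greedy policies

The main result of this section places no restriction on the policy.

**Theorem 1.** *For each $\rho_0<1$ there is $K=K(G,\mu,\rho_0)$ such that, for $\rho\le\rho_0$, every policy, every initial state and every $t\ge0$,*
$$
\int_0^t\mathsf E|x(s)|\,ds\le K\Big(t+|x(0)|^2+\mathsf E\sum_{t_k\le t}R(x[k],p[k])\Big).\tag{2}
$$
*In particular, every policy of order one with $\delta\le1/(2K\mu^*)$ has $J\le2K(1+\mu^*b)$. The first iterate of exact policy iteration is stable for every $\rho<1$ and every $\pi_0$.*

Regret cannot be observed, but it can be replaced by the training error. Consider a router that computes predictions $\hat Q_k(p)$ for job $k$ from the past, by any method. With probability $\alpha$ it picks a uniformly random path. Otherwise it picks a path with the smallest prediction.

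**Corollary 1.** *For each $\rho_0<1$ there are $\alpha_0>0$ and $K'$, depending only on $(G,\mu,\rho_0)$, such that for $\rho\le\rho_0$ and $0<\alpha\le\alpha_0$ every such router satisfies*
$$
\int_0^t\mathsf E|x(s)|\,ds\le K'\Big(t+|x(0)|^2+\frac1\alpha\,\mathsf E\sum_{t_k\le t}\big|\hat Q_k(p[k])-W[k]\big|\Big).
$$

This bound holds during training, and it involves only the states and paths that actually occur.

The proof of Theorem 1 uses fluid limits in the manner of [16]. We show that small regret forces every fluid limit to be a Nash flow, and that Nash flows drain. A covering argument then gives (2).

### 3.1 Fluid limits

A *run* consists of an initial state, the tick times of all clocks, and the path of each arrival. Coincident ticks are processed in a fixed order. A sequence of runs with scales $M_n\to\infty$ is *regular* if $|x^n(0)|\le M_n$ and, locally uniformly in $t$, each $N^n_e(M_nt)/M_n$ tends to $\mu_et$ and $N_0^n(M_nt)/M_n$ tends to a Lipschitz function. If the last limit is $\lambda t$, we say that the *arrival rate* is $\lambda$.

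Let $I_p(t)$ count the arrivals assigned to $p$ by time $t$. Let $A_{e,p}(t)$ count the path-$p$ jobs that have entered $e$, including those initially there, and let $D_{e,p}(t)$ count those that have left $e$. Write $A_e,D_e$ for the sums over $p$. Let $H_{e,p}(m)$ count the path-$p$ jobs among the first $m$ to enter $e$.

Scale arguments and values by $M_n$. By the Arzelà–Ascoli theorem, every regular sequence has a subsequence along which all these functions converge locally uniformly to Lipschitz functions. We call the limit $X$ a *fluid limit* and keep the same symbols. It inherits these properties:

- $x_e=A_e-D_e\ge0$, and $D_e'\le\mu_e$ with equality where $x_e>0$.
- $A_{e,p}=H_{e,p}\circ A_e$ and $D_{e,p}=H_{e,p}\circ D_e$.
- $A_{e,p}-A_{e,p}(0)$ equals $D_{e',p}$ if $e'$ immediately precedes $e$ on $p$, and equals $I_p$ if $e$ is first.

Define the exit time $\tau_e(t)=t+x_e(t)/\mu_e$. A job entering $e$ at time $M_n(t+o(1))$ leaves at time $M_n(\tau_e(t)+o(1))$. On $[t,\tau_e(t)]$ the function $D_e$ has slope $\mu_e$, so $D_e(\tau_e(t))=A_e(t)$. Also,
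$$
\mu_e\tau_e-A_e\ \text{ is nondecreasing, and locally constant where }x_e>0.\tag{3}
$$
In particular, $\tau_e$ is nondecreasing.

Set $a_{p,o}(\theta)=\theta$ and $a_{p,v}=\tau_e\circ a_{p,u}$ for $e=(u,v)\in p$. Induction along $p$ gives
$$
A_{e,p}(a_{p,u}(\theta))=D_{e,p}(a_{p,v}(\theta))=c_{e,p}+I_p(\theta),\tag{4}
$$
where $c_{e,p}$ is the initial path-$p$ fluid at or upstream of $e$.

The earliest-arrival *labels* are
$$
\ell_o(\theta)=\theta,\qquad\ell_v(\theta)=\min_{e=(u,v)}\tau_e(\ell_u(\theta)).
$$
An edge is *tight* at $\theta$ if it attains this minimum, and a path is tight if all its edges are. We have $a_{p,v}\ge\ell_v$, with equality along tight paths. Every node is reached from $o$ by tight edges, and labels do not decrease along them.

**Lemma 2.** *The labels and tight edges at $\theta$ are determined by the functions $I_p$ on $[0,\theta]$ and the initial data, namely $A_e(0)$ and $H_{e,p}$ on $[0,A_e(0)]$.*

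*Proof.* We show in topological order that $\ell_u=\ell_u(\theta)$ is determined, together with $A_{e,p}$ on $[0,\ell_u]$ for all $e$ leaving $u$. This is clear for $u=o$. Suppose it holds at $u$, and let $e=(u,v)$. The formula
$$
D_e(t)=\min\Big\{\mu_et,\ \min_{r\le t}\big[A_e(r)+\mu_e(t-r)\big]\Big\}
$$
determines $D_e$ on $[0,\ell_u]$. Hence it determines $\tau_e(\ell_u)$, and then $D_e$ on $[0,\tau_e(\ell_u)]$. The initial data and $A_{e,p}=H_{e,p}\circ A_e$ determine $H_{e,p}$ on $[0,A_e(\ell_u)]$. So $D_{e,p}$ is determined on $[0,\tau_e(\ell_u)]\supseteq[0,\ell_v]$. Applying this to all edges into $v$ proves the claim at $v$. ∎

Let a regular sequence converge to $X$. Stop its $n$th run at a time $M_n(\theta+o(1))$, in state $x^n$. Fix a path $p$, policies $\pi_n$, and rates $\lambda_n\to\lambda$. A *continuation* adds a job with path $p$ and then follows a realization of the system under $\pi_n$ with rate $\lambda_n$.

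**Lemma 3.** *There are regular subsequences of continuations with fluid limits $X^-$ and $X^+$ such that*
$$
a^-_{p,z}(\theta)-\theta\le\liminf_n\frac{Q^{\pi_n}(x^n,p)}{M_n}\le\limsup_n\frac{Q^{\pi_n}(x^n,p)}{M_n}\le a^+_{p,z}(\theta)-\theta.
$$
*Both limits have arrival rate $\lambda$ after $\theta$, and at $\theta$ they have the labels and tight edges of $X$. Moreover:*

*(a) If $p$ is tight at $\theta$, then $R^{\pi_n}(x^n,p)=o(M_n)$.*

*(b) If $R^{\pi_n}(x^n,p)=o(M_n)$, then $a^-_{p,z}(\theta)=\ell_z(\theta)$.*

*Proof.* Let $\Omega_n$ be the event that, during the next $M_n^{5/4}$ time units, every clock stays within $M_n^{3/4}$ of its mean. Doob's inequality gives $\mathsf P(\Omega_n)\to1$. Since $|x^n|=O(M_n)$, Lemma 1(a) shows that the added job satisfies
$$
\mathsf E[W\mid\Omega_n]=Q^{\pi_n}(x^n,p)+o(M_n).
$$
Choose one outcome in $\Omega_n$ with $W$ at most this conditional mean and one with $W$ at least this mean. Each choice gives a regular sequence. Convergent subsequences realizing the lower and upper limits give $X^\mp$, and Lemma 2 applies to them.

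It follows that $\liminf_nQ^{\pi_n}(x^n,q)/M_n\ge\ell_z(\theta)-\theta$ for every path $q$, with convergence to this value when $q$ is tight. A tight path exists, so (a) and (b) follow. ∎

### 3.2 Small regret gives a Nash flow

Call a fluid limit a *Nash flow* if each path $p$ is tight at $dI_p$-almost every $\theta$. A job might fall behind the labels and expect to catch up later, a difficulty that also arises in [15]. The next proof shows that its predecessors on the same path prevent this, whatever it believes about its successors.

**Lemma 4.** *Let a regular sequence converge to $X$, and compute regrets in its $n$th run with rate $\lambda_n\to\lambda$. If, for every $t$, the total regret $R$ up to time $M_nt$ is $o(M_n^2)$, then $X$ is a Nash flow.*

*Proof.* For $dI_p$-almost every $\theta>0$, we have $I_p(\theta')<I_p(\theta)$ for all $\theta'<\theta$. Fix such a $\theta$. For each $\theta'<\theta$, the number of jobs taking $p$ during $(M_n\theta',M_n\theta]$ is of order $M_n$, so one of them has regret $o(M_n)$. A diagonal argument gives jobs arriving at times $M_n(\theta+o(1))$, in states $x^n$, and policies $\pi_n$ with $R^{\pi_n}(x^n,p)=o(M_n)$.

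Work in the limit $X^-$ of Lemma 3, where $a_{p,z}(\theta)=\ell_z(\theta)$, and move backward along $p$. If $e=(u,v)\in p$ and $a_{p,v}(\theta)=\ell_v(\theta)$, then
$$
\ell_v(\theta)\le\tau_e(\ell_u(\theta))\le\tau_e(a_{p,u}(\theta))=\ell_v(\theta).
$$
So $e$ is tight, and by (3), $A_e$ is constant on $[\ell_u(\theta),a_{p,u}(\theta)]$. If this interval had positive length, it would contain $a_{p,u}(\theta')$ for some $\theta'<\theta$. Then (4) would give $I_p(\theta')=I_p(\theta)$, a contradiction. Hence $a_{p,u}(\theta)=\ell_u(\theta)$, and the induction continues. Thus $p$ is tight at $\theta$ in $X^-$, and therefore in $X$. ∎

The next lemma is essentially the zero-transit-time case of [14], whose potential we use. We include a proof because we need a uniform time bound and because the initial jobs may follow arbitrary paths.

For $U\in\mathcal M$, let the *workload* $w_U$ be the number of services at edges of $\partial U$ still required by the jobs in the network. A *level set* of a vector $d\in\mathbb R_{\ge0}^V$ is a nonempty set $U_r=\{v:d_v\ge r\}$ with $r>0$.

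**Lemma 5.** *Let $X$ be a Nash flow with arrival rate $\lambda$.*

*(a) If $\lambda\le\rho_0\mu^*$ with $\rho_0<1$, then $x(t)=0$ for $t\ge T_0(G,\mu,\rho_0)$.*

*(b) If $\lambda=\mu^*$, there is $d\ge0$ with $d_o=0$ whose level sets are all minimum cuts, such that for $t\ge T_0(G,\mu)$,*
$$
\ell_v(t)=t+d_v,\qquad x_e(t)=\mu_e(d_v-d_u)_+,\qquad |x(t)|=\mu^*d_z,
$$
$$
w_U(t)=\sum_{e=(u,v)\in\partial U}\mu_ed_v\quad\text{for all }U\in\mathcal M.
$$

*Proof.* Since $|x(t)|\le1+\mu^*t$, there is $c_0=c_0(G,\mu)$ with $a_{p,v}(\theta)\le c_0(1+\theta)$. Put $F_e=\sum_{p\ni e}(c_{e,p}+I_p)$. We claim that for $\theta\ge c_0$ and $e=(u,v)$,
$$
A_e(\ell_u(\theta))=F_e(\theta)=D_e(\ell_v(\theta)).\tag{5}
$$
For $p\ni e$ we have $a_{p,u}(0)\le\ell_u(\theta)\le a_{p,u}(\theta)$. Let $\theta'$ be the largest time in $[0,\theta]$ with $a_{p,u}(\theta')=\ell_u(\theta)$. On $(\theta',\theta]$ we have $a_{p,u}>\ell_u$, so $p$ is not tight there and $I_p(\theta')=I_p(\theta)$. Now (4) gives the first equality. The same argument at $v$ gives the second.

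By (5), $x_e(\ell_u)=D_e(\ell_v)-D_e(\ell_u)$. Since $x_e\ge0$ and $\ell_v\le\tau_e(\ell_u)$, this means
$$
x_e(\ell_u)=\mu_e(\ell_v-\ell_u)_+.\tag{6}
$$
For almost every $\theta>c_0$, the vector $f=F'$ is an $o$–$z$ flow of value $\lambda$, and equal labels have equal derivatives. Furthermore:

- $f_e\le\mu_e\ell_v'$, by (5).
- $f_e=\mu_e\ell_v'$ if $\ell_v>\ell_u$, by (3), (5) and (6).
- $f_e=0$ if $\ell_v<\ell_u$, since $e$ is not tight.

Put $d_v(\theta)=\ell_v(\theta)-\theta$. No flow leaves a level set $U$ of $d$, so
$$
\sum_{e=(u,v)\in\partial U}\mu_e\ell_v'=\lambda\,\mathbb I\{z\in U\}.\tag{7}
$$

(a) Apply (7) to the highest level set. It shows that $\max_vd_v$ has derivative at most $\rho_0-1$ while it is positive. Hence $d=0$ after a bounded time, and (6) gives $x=0$.

(b) Consider
$$
\Psi=\sum_{e=(u,v)}\mu_e(d_v-d_u)_+-\mu^*d_z=\int_0^\infty\big(\mu(U_r)-\mu^*\mathbb I\{z\in U_r\}\big)\,dr.
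$$
It is nonnegative, and it vanishes exactly when all level sets are minimum cuts. Almost everywhere,
$$
\Psi'=\sum_{e:\,\ell_v>\ell_u}\mu_e(\ell_v'-\ell_u')-\mu^*(\ell_z'-1).
$$
Both endpoints of an edge with $f_e>0$ have positive label derivatives. A term of the sum with $f_e>0$ equals $f_e(1-\ell_u'/\ell_v')$, which is at most $f_e\log(\ell_v'/\ell_u')$. A term with $f_e=0$ has $\ell_v'=0$ and is at most zero. Both bounds are strict unless $\ell_u'=\ell_v'$. All other edges carrying flow have $\ell_u'=\ell_v'$. The logarithms therefore telescope, and
$$
\Psi'\le\mu^*(\log\ell_z'-\ell_z'+1)\le0.
$$
If $\Psi'=0$, then $\ell_u'=\ell_v'$ on all tight edges. So $\ell'\equiv1$, and (7) gives $\Psi=0$.

Equations (7), solved from the highest level down, determine $\ell'$ from the ordering of the labels, because each positive level is entered by an edge from a lower level. There are finitely many orderings. Hence $\Psi'\le-c$ almost everywhere on $\{\Psi>0\}$. After a bounded time, $\Psi=0$ and $d$ is constant.

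After a further time $\max_vd_v$, (6) gives the formula for $x_e$, and $\Psi=0$ gives the formula for $|x|$. Finally, $f\le\mu$ is a flow of value $\mu^*$, so it saturates each $e\in\partial U$ with $U\in\mathcal M$. The fluid still requiring such an edge is $F_e(t)-D_e(t)=F_e(t)-F_e(t-d_v)=\mu_ed_v$. ∎

### 3.3 Proof of the stability guarantee

Given $T$ and $\varepsilon$, call a window $[s,s+TM]$ *quiet* if every clock $N$, of rate $\nu$, satisfies $|N(s+r)-N(s)-\nu r|\le\varepsilon M$ for $0\le r\le TM$. By the maximal Chernoff bound, this fails with probability at most $Ce^{-cM}$.

**Lemma 6.** *For each $\rho_0<1$ there are $T$ and $\varepsilon\in(0,1)$ with the following property. Suppose that $\rho\le\rho_0$, $M\ge1/\varepsilon$ and $|x(s)|\le M$. If $[s,s+TM]$ is quiet and its total regret is at most $\varepsilon M^2$, then $|x(s+TM/2)|\le M/2$.*

*Proof.* Take $T=2T_0$ from Lemma 5(a). Suppose there are counterexamples with $\varepsilon_n\to0$ and $s=0$. Beyond time $TM_n$, extend each with equally spaced ticks at the nominal rates and decisions of zero regret. Along a subsequence, $\lambda_n$ converges and the runs have a fluid limit. By Lemma 4 this is a Nash flow, but it has $|x(T_0)|\ge1/2$, contradicting Lemma 5(a). ∎

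*Proof of Theorem 1.* We look backward from a time $s>T|x(0)|$ on dyadic scales. Set
$$
M_i=2^{-i}s/T,\qquad s_i=s-TM_i,\qquad M_*=1/\varepsilon.
$$
Then $s_0=0$, and $s_{i+1}$ is the midpoint of $[s_i,s]$. Define
$$
Y(s)=M_*+N_0(s)-N_0((s-TM_*)_+)+\sum_{i:\,M_i\ge M_*}\big(M_i+N_0(s)-N_0(s_i)\big)\,\mathbb I\{[s_i,s]\text{ is not quiet}\}.
$$
By the Cauchy–Schwarz inequality, the $i$th summand has $L^2$ norm at most $CM_ie^{-cM_i}$. Hence
$$
\sup_s\mathsf EY(s)^2\le C.\tag{8}
$$

Let $j$ be the first index with $M_j<M_*$ or $|x(s_{j+1})|>M_{j+1}$. Then $|x(s_j)|\le M_j$, so $|x(s)|\le M_j+N_0(s)-N_0(s_j)$. If $M_j<M_*$ or $[s_j,s]$ is not quiet, this gives $|x(s)|\le Y(s)$. Otherwise $|x(s)|\le CM_j$, and by Lemma 6 the regret in $[s_j,s]$ exceeds $\varepsilon M_j^2$. Call such a window *costly*.

On each sample path, apply the Vitali covering lemma to the costly windows with $s\le t$. It selects disjoint windows such that every costly window meets a selected one at least half as long. A selected window of scale $M$ thus accounts for times $s$ in an interval of length $5TM$, at which $|x(s)|\le2CM$. Their contribution to $\int|x|$ is at most $10CTM^2$, which is at most $10CT/\varepsilon$ times the regret in that window. Summing over the selected windows gives
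$$
\int_{t\wedge T|x(0)|}^t|x(s)|\,ds\le\int_{t\wedge T|x(0)|}^tY(s)\,ds+C\sum_{t_k\le t}R(x[k],p[k]).
$$
Earlier times contribute at most $C|x(0)|^2$ in expectation. Together with (8), this proves (2).

For a policy of order one, Poisson arrivals bound the expected total regret by $\lambda\int_0^t(\delta\,\mathsf E|x(s)|+b)\,ds$. If $K\lambda\delta\le1/2$, the first term is absorbed into the left side of (2). ∎

*Proof of Corollary 1.* Condition on the router's information just before its random choice for job $k$. Its subsequent behavior, given the chosen path, defines a policy $\pi$. The conditional mean of $W[k]$ given $p[k]=p$ is $Q^\pi(x[k],p)$. Put
$$
\Delta=\max_p|\hat Q_k(p)-Q^\pi(x[k],p)|.
$$
By Lemma 1(a), the conditional mean regret is at most $2\Delta+\alpha C(1+|x[k]|)$. Every path is chosen with probability at least $\alpha/|\mathcal P|$. By Jensen's inequality, the conditional mean of $|\hat Q_k(p[k])-W[k]|$ is therefore at least $\alpha\Delta/|\mathcal P|$. Insert both bounds into (2). For $\alpha_0$ small, the terms $\alpha C|x[k]|$ are absorbed into the left side. ∎

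## 4 Iterative computation of near-optimal policies

The tolerance in Theorem 1 depends on the load, and the theorem does not compare $J$ with the optimum. A second step of (1) removes both limitations.

**Theorem 2.** *(a) There is $\delta_0=\delta_0(G,\mu)>0$ such that, for every $b\ge0$ and every $\rho<1$, each policy of order two with tolerance $(\delta_0,b)$ satisfies*
$$
J(\pi)\le C(G,\mu,b)\,\frac{\rho}{1-\rho}.
$$

*(b) Suppose that the minimum cut is unique. For each $\eta>0$ there is $\delta_\eta=\delta_\eta(G,\mu)>0$ such that, for every $b\ge0$ and every $\rho<1$, each policy of order two with tolerance $(\delta_\eta,b)$ satisfies*
$$
J(\pi)\le\frac{1+\eta}{1-\rho}+C(G,\mu,b,\eta).
$$

By Lemma 1(b), part (a) gives a load-independent approximation factor, even against controllers that reroute and reorder jobs. Under the assumption of part (b), exact iteration satisfies $(1-\rho)J(\pi_i)\to1$ as $\rho\uparrow1$, uniformly over $\pi_0$ and $i\ge2$. The iteration need not converge for this to hold. Any equilibrium, meaning a policy that is exactly greedy for itself, also has order two.

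### 4.1 Pooling of the minimum cuts

When there are several minimum cuts, we must select those that are kept busy. We use weights that depend on the size of the cut, in the spirit of the test functions of [17, 5]. Put
$$
\kappa=\min_e\mu_e/\mu^*,\qquad\zeta_j=(\kappa/8)^{|V|-j},\qquad\gamma=\zeta_0/2,\qquad y_U=(1+\zeta_{|U|})w_U\quad(U\in\mathcal M).
$$
Call $U\in\mathcal M$ *dominant* if $(1+\gamma)y_U\ge\max_{U'}y_{U'}$. Given $\eta$ and a tolerance, call a state $x$ *pooled* if:

1. $|x|\le(1+\eta)\max_Uw_U$.
2. For every dominant $U$, all servers of $\partial U$ are nonempty, and every decision of order two at $x$ chooses a path that enters $U$ exactly once.

**Lemma 7.** *For each $\eta>0$ there are $T$ and $\varepsilon\in(0,1/2)$ such that the following holds for every $b$, with tolerance $(\varepsilon,b)$. Suppose that $\rho\ge1-\varepsilon$, $M\ge(1+b)/\varepsilon$ and $|x(s)|\le M$. If $[s,s+TM]$ is quiet and all its decisions have order one, then either $|x(s+TM/2)|\le M/2$ or $x(s+TM)$ is pooled.*

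*Proof.* Take $T=2T_0$ from Lemma 5(b). Suppose there are counterexamples with $\varepsilon_n\to0$, and extend them as in Lemma 6. Since $b_n\le\varepsilon_nM_n$, the total regret up to time $M_nt$ is $o(M_n^2)$. A subsequence therefore converges to a Nash flow with arrival rate $\mu^*$. Its vector $d$ satisfies $\mu^*d_z=|x(T/2)|\ge1/2$.

Every level set contains $z$, so $d_z=\max_vd_v$. Thus $\max_Uw_U(T)=\mu^*d_z=|x(T)|$, with the maximum attained at the highest level set. Condition 1 holds for large $n$. Along a further subsequence, condition 2 fails for a fixed $U$, which is also dominant in the limit.

*Step 1: $U$ is a level set.* Measure workloads in units of $\mu^*d_z$. Put $j=|U|$ and $g=1-\min_{v\in U}d_v/d_z$. Then $w_U$ is an average of the numbers $d_v/d_z$ over the heads of $\partial U$, with weights at least $\kappa$. A tight path to a lowest node of $U$ enters $U$ at a head of that lowest value. Hence
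$$
1-g\le w_U\le1-\kappa g.
$$
Since $1\le\max y\le2$, dominance gives $y_U\ge\max y-\zeta_0$. So $1-\zeta_0\le1+\zeta_j-\kappa g$, and
$$
g\le2\zeta_j/\kappa=\zeta_{j+1}/4\le1/4.
$$
The level set $U'=\{v:d_v\ge(1-g)d_z\}$ is a minimum cut containing $U$. If $U'\ne U$, then
$$
y_{U'}\ge(1+\zeta_{j+1})(1-\zeta_{j+1}/4)\ge1+\zeta_{j+1}/2\ge1+4\zeta_j>y_U+\zeta_0,
$$
which is impossible. Therefore $U=U'$, and $x_e(T)>0$ for every $e\in\partial U$.

*Step 2: no path enters $U$ twice.* By Step 1, condition 2 can fail for large $n$ only through a decision of order two. Along a subsequence, there are then a fixed path $p$ entering $U$ more than once and policies $\pi_n$ of order one with $R^{\pi_n}(x^n(TM_n),p)=o(M_n)$. Lemma 3 gives continuations under $\pi_n$ whose limit $X^-$ has $a^-_{p,z}(T)=T+d_z$.

All decisions in these continuations have order one. Hence $X^-$ is also a Nash flow with arrival rate $\mu^*$. It has the same labels at $T$, and so the same $d$. Lemma 5(b) now gives
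$$
d_z=a^-_{p,z}(T)-T=\sum_{(u,v)\in p}(d_v-d_u)_+.
$$
Thus $d$ is nondecreasing along $p$, so $p$ enters the level set $U$ only once. This is a contradiction. ∎

### 4.2 Proof of the delay guarantee

*Proof of Theorem 2.* Fix $\eta\in(0,1]$, with $\eta=1$ for part (a). Take $T,\varepsilon$ from Lemma 7. Put $\rho_0=1-\varepsilon$ and $\delta=\min\{\varepsilon,1/(2K\mu^*)\}$, with $K$ from Theorem 1. Let $\pi$ have order two with tolerance $(\delta,b)$. Constants may now depend on $b$ and $\eta$.

*Case 1: $\rho\le\rho_0$.* Theorem 1 gives $J\le C$, which suffices for (b). The integral $\int_0^t|x|$ is at most the total system time of the initial jobs and of those arriving by $t$. The initial jobs contribute a finite mean, as in Lemma 1(a). That lemma then gives $J\le C\lambda(1+J)\le C\rho$, which proves (a).

*Case 2: $\rho>\rho_0$.* Repeat the backward argument of Theorem 1 with $M_*=(1+b)/\varepsilon$, using Lemma 7 in place of Lemma 6. For $s>T|x(0)|$, it shows that $x(s)$ is pooled or $|x(s)|\le Y(s)$. Let $B(s)$ be the indicator that $x(s)$ is not pooled. As in (8),
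$$
\mathsf E\big[|x(s)|^2B(s)\big]\le C.\tag{9}
$$

For (a), use the Lyapunov function
$$
\Phi(y)=\max_{\beta\in\mathbb R_{\ge0}^{\mathcal M}}\Big\{2\beta\cdot y-\Big(\sum_U\beta_U\Big)^2-\gamma\sum_U\beta_U^2\Big\}\ge0.
$$
The maximizer satisfies $\gamma\beta_U=(y_U-\sigma)_+$, where $\sigma=\sum_U\beta_U$. Hence $\sigma\le\max y\le(1+\gamma)\sigma$, and $\beta_U>0$ only if $U$ is dominant. Strong concavity in $\beta$ gives
$$
\Phi(y+h)\le\Phi(y)+2\beta\cdot h+\|h\|_2^2/\gamma.
$$
At a pooled state, each dominant workload has drift $\lambda-\mu^*$, and $\sigma\ge|x|/4$. At any state, the jumps of $y$ are bounded and $\sigma\le C|x|$. The drift of $\Phi$ is therefore at most
$$
-\tfrac12(\mu^*-\lambda)|x|+C+C|x|B.
$$
Integrating and using (9) gives $J\le C/(1-\rho)$. Since $\rho>1/2$, this proves (a).

For (b), all workloads $w_U$ equal one quantity $w$. We compute the drift of $w^2$, as in [18]. At a pooled state, $w$ rises by one at rate $\lambda$ and falls by one at rate $\mu^*$. So the drift of $w^2$ is everywhere at most
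$$
-2(\mu^*-\lambda)w+2\mu^*+C(1+|x|)B.
$$
For an integer $r\ge1$, split according to whether $|x|<r$. Lemma 1(b) and (9) give
$$
\limsup_s\mathsf E\big[(1+|x(s)|)B(s)\big]\le r^2(1-\rho)+C/r.
$$
Take $r=\lceil(1-\rho)^{-1/3}\rceil$. The long-run mean of $w$ is then at most $(1-\rho)^{-1}+C(1-\rho)^{-2/3}$. Since $|x|\le(1+\eta)w+|x|B$,
$$
J\le\frac{1+\eta}{1-\rho}+C(1-\rho)^{-2/3}\le\frac{1+2\eta}{1-\rho}+C.
$$
Replacing $\eta$ by $\eta/2$ completes the proof. ∎

### 4.3 One step is not enough

Consider the bridge network of [2], with servers $1=(o,u)$, $2=(u,z)$, $3=(u,v)$, $4=(o,v)$ and $5=(v,z)$. Let $\mu_1=\mu_5=1$ and $\mu_2=\mu_3=\mu_4=3$. The minimum cut is unique, and $\mu^*=2$.

**Proposition 1.** *In this network, let $\pi_0$ send every job along $(1,2)$. For every $\delta\in(0,1]$ and every $\rho\in(2/(2+\delta),1)$, some stationary randomized policy is greedy for $\pi_0$ with tolerance $(\delta,0)$ and is unstable.*

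*Proof.* Put $\alpha=\delta/2$, $r=\rho(1+\alpha)>1$ and $\varphi=2\alpha/(1+\alpha)<\delta$. Consider the Bernoulli policy that chooses $(1,3,5)$ with probability $\alpha$ and each other path with probability $(1-\alpha)/2$.

Server 1 receives jobs at rate $r$, and a fraction $\varphi$ of them follow $(1,3,5)$. In the long run, server 5 receives jobs at rate $r(1-\varphi)+\varphi$. By the strong law of large numbers, almost surely,
$$
x_1(t)\sim(r-1)t,\qquad x_5(t)\sim(1-\varphi)x_1(t),\qquad x_2(t)+x_3(t)+x_4(t)=o(t),
$$
and the fraction of queue 1 following $(1,3,5)$ tends to $\varphi$.

Take states $x^n$ along such a trajectory at times tending to infinity. Apply Lemma 3 with $\theta=0$, $M_n=|x^n|$ and policy $\pi_0$. In every continuation limit, queue 1 starts at $m=1/(2-\varphi)\le1$, and queues 2, 3 and 4 stay empty. Queue 5 starts at $(1-\varphi)m$ and receives at most $\varphi m$ more fluid, at rate at most 1. It is therefore empty at time $m$. All three fluid travel times lie in $[(1-\varphi)m,m]$, so
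$$
R^{\pi_0}(x^n,p)\le(\varphi+o(1))|x^n|\quad\text{for every }p.
$$

Almost surely, then, all three paths are greedy for $\pi_0$ from some time on. The state space is countable. By the Markov property, there is a state from which, with positive probability, this holds forever and $|x(t)|\to\infty$. Now use the Bernoulli rule wherever all three paths are greedy, and minimize $Q^{\pi_0}$ elsewhere. This policy is greedy for $\pi_0$ and unstable. ∎

### 4.4 An explicit policy of order two

Given estimates $\hat\mu_e>0$, the *forecast policy* routes a job that finds state $x$ as follows.

1. Simulate the network from $x$ with no arrivals, letting server $e$ tick at the multiples of $1/\hat\mu_e$. This involves at most $|V||x|$ service completions. Let $\hat x_e(t)$ be the simulated queue lengths.
2. Set $\hat\ell_o=0$, and compute $\hat\ell_v=\min_{e=(u,v)}\{\hat\ell_u+(\hat x_e(\hat\ell_u)+1)/\hat\mu_e\}$ in topological order.
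3. Choose an $o$–$z$ path of minimizing edges.

**Proposition 2.** *For each $\delta>0$ there are $\delta'>0$ and $b$, depending only on $(G,\mu,\delta)$, with the following property. If $|\hat\mu_e-\mu_e|\le\delta'$ for all $e$, then at every load $\rho<1$, every forecast decision is greedy for every policy, with tolerance $(\delta,b)$. In particular, the forecast policy has order two.*

*Proof.* Otherwise, after passing to a subsequence, there are $\hat\mu^n\to\mu$, rates $\lambda_n\to\lambda$, policies $\pi_n$, and states $x^n$ with a common forecast path $p$, such that $R^{\pi_n}(x^n,p)>\delta|x^n|+n$. Lemma 1(a) forces $M_n=|x^n|\to\infty$. The simulations form a regular sequence, and we may assume that it converges. Induction over the nodes gives $\hat\ell_v/M_n\to\ell_v(0)$, so $p$ is tight at 0. Lemma 3(a) gives $R^{\pi_n}(x^n,p)=o(M_n)$, a contradiction. ∎

Estimates from $m$ independent service times per server reach this accuracy with probability at least $1-2|E|e^{-cm}$. The amount of data needed to obtain the bounds of Theorem 2 therefore does not grow as $\rho\uparrow1$, and $\lambda$ need not be estimated.

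## 5 Concluding remarks

In acyclic single-origin-single-destination networks with Poisson arrivals and exponential FIFO servers, accurate learning of individual delays is stabilizing without any constraint on the form of the predictor. One exact step of policy iteration maximizes throughput. Two exact steps give a load-independent approximation factor, and heavy-traffic optimality when the minimum cut is unique.

Our constants come from compactness arguments and are not explicit. The functions $Q^\pi$ depend on the order and paths of the waiting jobs, and the results do not cover the priority scheduling used in [2]. Open directions include (i) explicit tolerances in terms of the network size, (ii) other service disciplines and networks with cycles, and (iii) several origins, where later jobs can change earliest arrival times and Lemma 2 fails.
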